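\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Attainable set for rank $3$ step $2$ free Carnot group\\ with positive controls: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the known description of the attainable set for the free Carnot group of rank $3$ and step $2$ with nonnegative controls.
The inequalities defining this set are obtained by deleting the last arc of a shortest counterexample.
One explicit family of controls attains all points that satisfy them.
No optimality conditions are needed for either step.
We also recover the bounds $2$, $3$ and $4$ on the number of switchings for the vertices, straight edges and faces of a section of the attainable set.
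\end{abstract}

\section{Introduction}

The \emph{free Carnot group of rank $3$ and step $2$} consists of pairs $(x,y)$, where $x\in\R^3$ and $y$ is a skew-symmetric $3\times3$ matrix, with the product
$(x,y)\cdot(x',y')=(x+x',\,y+y'+xx'^T-x'x^T)$.
We study the left-invariant system
\begin{equation}
\label{eq-system}
\dot x_i=u_i,\qquad \dot y_{ij}=x_iu_j-x_ju_i,\qquad u_1,u_2,u_3\geqslant0,
\end{equation}
with bounded measurable controls on arbitrary intervals $[0,T]$.
Its \emph{attainable set} $\A$ is formed by the endpoints of the trajectories issuing from $(0,0)$.
Multiplying each $u_i$ by a constant $c_i\geqslant0$ transforms the endpoint by the map
\begin{equation}
\label{eq-dilation}
D_c(x_i,y_{ij})=(c_ix_i,\,c_ic_jy_{ij}),
\end{equation}
which is called a \emph{dilation} when all $c_i$ are positive.
So the main object is the section $\A_1$ of $\A$ given by $x=(1,1,1)$.

Call a control \emph{normalized} if $\int_0^Tu_i\,dt=1$ for each $i$. For such a control put
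\begin{equation}
\label{eq-pij}
p_{ij}=\iint_{s<t}u_i(s)u_j(t)\,ds\,dt,\qquad (p,q,r)=(p_{12},p_{23},p_{31}).
\end{equation}
Then $p_{ij}+p_{ji}=1$ and $y_{ij}(T)=p_{ij}-p_{ji}=2p_{ij}-1$.
Hence $\A_1=2\B-(1,1,1)$ in the coordinates $(y_{12},y_{23},y_{31})$, where $\B\subset[0,1]^3$ is the set of all triples $(p,q,r)$.
Note that $p_{ij}=P(\xi_i<\xi_j)$ for independent random variables $\xi_i$ with densities $u_i$.

Write $\bar t=1-t$, and let $\K$ be the set of points of the cube $[0,1]^3$ such that
\begin{align}
\min(p+qr,\;q+rp,\;r+pq)&\leqslant1,\label{eq-upper}\\
\min(\bar p+\bar q\bar r,\;\bar q+\bar r\bar p,\;\bar r+\bar p\bar q)&\leqslant1.\label{eq-lower}
\end{align}
Thus $\K$ is the cube with the corners at $(1,1,1)$ and $(0,0,0)$ removed, each by three quadrics.

The equality $\B=\K$ is known.
In probabilistic form it is due to S.~Trybu\l a~\cite{trybula} and, independently, R.~Suck~\cite{suck}; we take the form \eqref{eq-upper}--\eqref{eq-lower} from~\cite[Lemma~2.3]{vh}.
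H.~Abels and \`E.\,B.~Vinberg~\cite{av} described $\A$ algebraically, as a Lie semigroup, and related it to random variables.
A.\,V.~Podobryaev~\cite{podobryaev} obtained the description by optimal control, together with the numbers of switchings on the boundary.
His proof classifies the bang-bang, singular and mixed extremals and then applies the second order condition of Agrachev and Gamkrelidze~\cite{ag}.

We reprove the main theorem of~\cite{podobryaev} without using any of these results.
The key observation is that a bang-bang control violating~\eqref{eq-upper} still violates it after we delete its last arc and renormalize.
This comes down to the concavity of one quadratic polynomial, and it replaces the whole analysis of extremals.
The controls used for the opposite inclusion are of a familiar kind: one of the random variables is constant, as in~\cite[Lemma~4.1]{vh}.
The boundary trajectories are those of~\cite{podobryaev}.
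We have seen the statements but not the proofs in~\cite{trybula,suck,av}, so we cannot exclude that a similar induction occurs there.

Section~\ref{sec-words} fixes notation.
The inclusions $\B\subset\K$ and $\K\subset\B$ are proved in Sections~\ref{sec-necessary} and~\ref{sec-sufficient}.
Section~\ref{sec-boundary} treats the boundary, and the theorem is stated in Section~\ref{sec-conclusion}.

\section{\label{sec-words}Words and symmetries}

The \emph{block} $X_i^t$, $t\geqslant0$, is the control with $u_i=1$ and the other components zero, applied for time $t$.
A \emph{word} is a finite concatenation of blocks, and a \emph{switching} is a change of the letter $X_i$.
For a normalized word $X_{i_1}^{t_1}\cdots X_{i_n}^{t_n}$ formula~\eqref{eq-pij} becomes
\begin{equation}
\label{eq-word}
p_{ij}=\sum_{l<m,\ i_l=i,\ i_m=j}t_lt_m.
\end{equation}

A cyclic renumbering of the letters shifts $(p,q,r)$ cyclically, and time reversal sends $(p,q,r)$ to $(\bar p,\bar q,\bar r)$.
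These operations generate six \emph{symmetries}. They preserve $\B$, $\K$ and the number of switchings, and reversal interchanges \eqref{eq-upper} and~\eqref{eq-lower}.

\section{\label{sec-necessary}Necessary conditions}

The first proposition is the heart of the proof.

\begin{proposition}
\label{prop-key}
The triple of every normalized word satisfies~\eqref{eq-upper}.
\end{proposition}

\begin{proof}
Take a counterexample with the fewest blocks, so that
\begin{equation}
\label{eq-bad}
q+rp>1,\qquad r+pq>1,\qquad p+qr>1.
\end{equation}
By cyclic symmetry we may assume that its last block is $X_3^s$.
This block contributes nothing to $p=p_{12}$, $\bar q=p_{32}$ or $r=p_{31}$.
In particular $r\leqslant1-s$. Since $r>0$ by~\eqref{eq-bad}, we have $s<1$.
Delete the block and divide the remaining exponents of $X_3$ by $1-s$.
We get a shorter normalized word, with the same $p$ and with $\bar q$ and $r$ divided by $1-s$.
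So $r$ does not decrease, while $p$ and the ratio $k=\bar q/r$ stay fixed.

Substituting $q=1-kr$ turns~\eqref{eq-bad} into
\[
k<p,\qquad r(1-kp)>1-p,\qquad r(1-kr)>1-p.
\]
The first two inequalities clearly survive an increase of $r$.
The third holds at the original $r$, and also at $r=1$ because $k<p$. Its left side is concave in $r$, so it holds at all values in between.
Thus the shorter word satisfies~\eqref{eq-bad} too, a contradiction.
\end{proof}

\begin{proposition}
\label{prop-necessary}
We have $\B\subset\K$.
\end{proposition}

\begin{proof}
Given a normalized control, cut $[0,T]$ into $n$ equal intervals. On the $l$-th interval replace the control by $X_1^{d_{1l}}X_2^{d_{2l}}X_3^{d_{3l}}$, where $d_{il}$ is the integral of $u_i$ over this interval.
Pairs $(s,t)$ from different intervals contribute the same to~\eqref{eq-pij} as before.
So $p_{ij}$ changes by at most $\sum_ld_{il}d_{jl}\leqslant\max_ld_{il}$, which tends to $0$ as $n\to\infty$.
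Hence Proposition~\ref{prop-key} gives~\eqref{eq-upper} on all of $\B$, and reversal gives~\eqref{eq-lower}.
\end{proof}

\section{\label{sec-sufficient}Sufficient conditions}

It is enough to use words in which some letter occurs only once.

\begin{proposition}
\label{prop-sufficient}
We have $\K\subset\B$.
\end{proposition}

\begin{proof}
Let $q,r\in[0,1]$, $0\leqslant a\leqslant\bar r$ and $0\leqslant b\leqslant\bar q$. By~\eqref{eq-word}, the word
\begin{equation}
\label{eq-family}
X_1^{a}\,X_2^{q}\,X_1^{\bar r-a}\,X_3\,X_2^{\bar q-b}\,X_1^{r}\,X_2^{b}
\end{equation}
has the triple $(\bar q\bar r+aq+br,\;q,\;r)$.
Letting $a$ and $b$ vary, we attain all points of the cube with
\begin{equation}
\label{eq-body}
\bar q\bar r\leqslant p\leqslant1-qr.
\end{equation}
It remains to see that every point of $\K$ satisfies~\eqref{eq-body} after a cyclic shift.
By~\eqref{eq-upper} we may assume $p\leqslant1-qr$. If also $p\geqslant\bar q\bar r$, we are done.
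Otherwise $p+q<1$ and $p+r<1$, so $q+rp<1$ and $r+pq<1$. Then the right inequality in~\eqref{eq-body} holds for all three shifts, and by~\eqref{eq-lower} the left one holds for at least one of them.
\end{proof}

\section{\label{sec-boundary}Boundary trajectories}

We now know that $\B=\K$, and the boundary can be read off from the inequalities. Define two subsets of the cube, a triangle and a piece of a quadric:
\[
F=\{p=1,\ q+r\leqslant1\},\qquad S=\{p+qr=1,\ p\leqslant q,\ p\leqslant r\}.
\]
By~\eqref{eq-word}, a point $(p,q,r)$ of $F$ or of $S$ is attained, respectively, by the word
\begin{equation}
\label{eq-faces}
w_F=X_3^{r}\,X_1\,X_3^{1-q-r}\,X_2\,X_3^{q},\qquad
w_S=X_1^{\bar r}\,X_2^{q}\,X_3\,X_1^{r}\,X_2^{\bar q}.
\end{equation}

\begin{proposition}
\label{prop-faces}
The boundary $\partial\B$ is the union of the images of $F$ and $S$ under the six symmetries.
\end{proposition}

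\begin{proof}
The left sides of \eqref{eq-upper} and~\eqref{eq-lower} are continuous and strictly monotone along the direction $(1,1,1)$.
So a point of $\B$ lies on $\partial\B$ exactly when it lies on the boundary of the cube or gives equality in \eqref{eq-upper} or~\eqref{eq-lower}.
Up to symmetry there are two cases.
If $p=1$, then \eqref{eq-lower} is automatic and \eqref{eq-upper} means $q+r\leqslant1$, which gives $F$.
Otherwise we have equality in~\eqref{eq-upper}, and $p$ is the smallest coordinate. The minimum in~\eqref{eq-upper} is then $p+qr$, because the other two terms exceed it by $(q-p)\bar r$ and $(r-p)\bar q$ (cf.~\cite[Lemma~2.4]{vh}). This gives $S$.
\end{proof}

These twelve images are the \emph{faces} of $\B$.
As in~\cite{podobryaev}, the \emph{vertices} and \emph{edges} of $\B$ are those of the six triangular faces. They are six vertices of the cube and twelve straight segments.

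The time-optimal problem of~\cite{podobryaev} is system~\eqref{eq-system} with $u_1+u_2+u_3=1$ and $T\to\min$.
Its adjoint system is $\dot h=Ru$, where $R$ is a constant skew-symmetric matrix, so $h=h(0)+Rx$.
A word satisfies the maximum condition if $h_1,h_2,h_3\leqslant1$ throughout and $h_i=1$ on each block $X_i^t$.
The choice $R=0$, $h=(1,1,1)$ fits every word, so we call a word \emph{extremal} only if one can take $R\neq0$.
The symmetries preserve this property: under reversal use $h(T-t)$ and $-R$.

\begin{proposition}
\label{prop-switchings}
The words~\eqref{eq-faces} corresponding to points of $F$ and $S$ are extremal.
A point is a vertex of $\B$ \emph{(}lies on an edge of $\B$\emph{)} if and only if it is attained by a normalized word with at most $2$ \emph{(}at most $3$\emph{)} switchings, and all such words are extremal.
\end{proposition}

\begin{proof}
For $w_F$ take $h=(1-x_2,\;x_1,\;1)$. For $w_S$ take
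\[
h=\bigl(1-x_2+qx_3,\;\;r+x_1-rx_3,\;\;1+r(x_2-q)-q(x_1-\bar r)\bigr).
\]
In both cases $R$ is skew-symmetric and nonzero, and for $w_F$ the maximum condition is immediate.
Along $w_S$ the vector $h$ runs through the broken line
\begin{multline*}
(1,\,r,\,1+q(1-2r))\to(1,\,1,\,1-qr)\to(\bar q,\,1,\,1)\\
\to(1,\,\bar r,\,1)\to(1,\,1,\,1-qr)\to(q,\,1,\,1+r(1-2q)).
\end{multline*}
So the maximum condition holds when $q,r\geqslant\frac12$. This is true on $S$, where $1=p+qr\leqslant2\min(q,r)$.

The three exponents of $X_3$ in $w_F$ are barycentric coordinates on $F$.
One of them vanishes exactly on the edges, leaving at most $3$ switchings, and two vanish exactly at the vertices, leaving $2$ switchings.
Conversely, in a normalized word with at most four blocks two of the letters occur only once. Up to symmetry such a word is $w_F$ with a zero exponent, or with two zero exponents if there are three blocks.
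\end{proof}

\section{\label{sec-conclusion}Conclusion}

We can now state the main theorem of~\cite{podobryaev} and finish its proof.

\begin{theorem}
\label{th-main}
$(1)$ The attainable set $\A$ is the closure of the union of all dilations of the section $\A_1=2\B-(1,1,1)$.\\
$(2)$ The set $\B$ is the curved polyhedron \eqref{eq-upper}--\eqref{eq-lower}, cut from the cube $[0,1]^3$ by the surfaces
\[
p+qr=1,\qquad(1-p)+(1-q)(1-r)=1
\]
and their images under permutations of $p,q,r$.\\
$(3)$ The vertices, edges and faces of $\B$, as defined in Section~\ref{sec-boundary}, are swept by the endpoints of extremal trajectories with at most $2$, $3$ and $4$ switchings, respectively.
\end{theorem}

\begin{proof}
Part (2) is Propositions~\ref{prop-necessary} and~\ref{prop-sufficient}. Part (3) is Propositions~\ref{prop-faces} and~\ref{prop-switchings}, since each word in~\eqref{eq-faces} has five blocks.

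For (1), take any control $u$ and put $c=x(T)$.
If $c_i>0$, divide $u_i$ by $c_i$. If $c_i=0$, then $u_i=0$ almost everywhere, and we append the block $X_i^1$.
The new control is normalized, and $D_c$ maps its endpoint to the original one. Therefore
\[
\A=\{D_c(g)\mid c\in[0,\infty)^3,\ g\in\A_1\}.
\]
This set is closed, because $c$ is the $x$-component of $D_c(g)$ and $\A_1$ is compact by~(2).
The points with all $c_i>0$ are dense in it by continuity.
\end{proof}

Two remarks concern the meaning of~(3), both here and in~\cite{podobryaev}.
First, the curved faces meet one another along arcs inside the cube. These arcs cannot be counted as edges, since by Proposition~\ref{prop-switchings} a word with at most $3$ switchings ends on the boundary of the cube.
Second, the converse of~(3) holds for vertices and edges but fails for faces. For $q=r=\frac12$ the word $w_S$ is extremal and has $4$ switchings, yet it ends at the interior point $(\frac34,\frac12,\frac12)$.

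\end{document}
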